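# A Sharp Mobility Threshold for Optimal Estimation of Two-Way Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much mobility a linked data set must contain for empirical Bayes shrinkage of two-way effects to attain the oracle loss. Let $n$ be the number of units and $\rho_2$ the smallest non-zero Laplacian eigenvalue of the bounded-degree graph of matches. Cheng, Ho, and Schorfheide (2025) prove that their estimator, tuned by an unbiased risk estimate, is asymptotically optimal if $\sqrt n\,\rho_2\to\infty$ and only finitely many eigenvalues are small. We show that $n\rho_2\to\infty$ alone suffices. On every graph sequence that violates this condition, no estimator is asymptotically optimal. The regret is at most of order $(n\rho_2)^{-1/2}$, a rate that no rule for choosing the hyperparameters can improve in general. The upper bound needs four moments and extends to unknown heteroskedasticity.

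JEL CLASSIFICATION: C11, C13, C23, C55

KEY WORDS: Algebraic Connectivity, Empirical Bayes, Heteroskedasticity, Limited Mobility, Oracle Inequality, Two-Way Fixed Effects, Unbiased Risk Estimation.

## 1 Introduction

Since Abowd, Kramarz, and Margolis (1999), linked data have been used to split an outcome into two unit-specific components, such as a worker and a firm effect or a student and a teacher effect. The split is learned from movers, and movers are often scarce. Jochmans and Weidner (2019) relate the resulting imprecision of least squares (LS) to the small eigenvalues of the Laplacian matrix $L$ of the graph of matches. Cheng, Ho, and Schorfheide (2025), henceforth CHS, respond with a four-parameter class of empirical Bayes (EB) estimators, tuned by an unbiased risk estimate (URE). Their main result (their Theorem 4.2) says that the selected estimator asymptotically matches the compound loss of the best member of the class. With $n$ units, it requires $\sqrt n\,\rho_2(L)\to\infty$ for the smallest non-zero eigenvalue, a bounded number of eigenvalues near zero, and homoskedastic errors.

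This paper finds the exact connectivity condition. It is stated in terms of the *mobility index*
$$m:=n\,\rho_2(L).$$
In the two-district example of Section 4.3, $m$ is of the order of the number of teachers who change districts. CHS need this number to grow faster than $\sqrt n$. We show that it only has to diverge.

Our first contribution is a finite-sample bound for the unmodified CHS estimator. When $m\to\infty$, its loss exceeds the oracle loss by $O_p(m^{-1/2})$. There is no logarithmic factor, and no condition on the other eigenvalues or on the risk of LS. CHS remark in their footnote 2 that $\sqrt n$ can be replaced by $n$ if the variance hyperparameters are confined to a bounded set. Our result keeps their full hyperparameter space, whose limits include LS and the one-way estimators.

Our second contribution is a converse. On *every* sequence of connected bounded-degree graphs along which $m$ does not diverge, no estimator of any form attains the oracle loss, even with Gaussian errors of known variance. In that model the URE estimator is therefore asymptotically optimal whenever any estimator is. We also show that no hyperparameter rule can improve the rate $m^{-1/2}$ in general.

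Third, the bound holds under unknown heteroskedasticity when the URE uses the leave-out variance estimates of Kline, Saggio, and Sølvsten (2020). CHS propose this criterion, crediting Patrick Kline, and leave its optimality open. The rate is also unchanged when regression coefficients are estimated in a first step.

URE tuning of EB estimators is studied by Xie, Kou, and Brown (2012) and Kwon (2023) for one-way heterogeneity, and by Brown, Mukherjee, and Weinstein (2018) for cell means in two-way tables. Like CHS, these papers rest on uniform convergence of the URE over the whole class. More recently, Barnhard (2026) derives oracle inequalities for spatial shrinkage with Gaussian noise of known covariance. He and Robin (2026) obtain deterministic equivalents for the two-way ridge estimator on random graphs with logarithmically growing penalties. Neither paper characterizes the connectivity needed for oracle optimality.

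Our proofs borrow from work on linear smoothers. Kneip (1994) bounds the regret of URE tuning under prediction loss for commuting, totally ordered families. We use two devices found in Bellec and Yang's (2019) analysis of such families: covering an ordered curve through a monotone function, and slicing the class dyadically. For estimation loss in inverse problems, Cavalier, Golubev, Picard, and Tsybakov (2002) treat finite families of diagonal filters, and Cavalier and Golubev (2006) document the instability of URE. The CHS class is a continuum that in general is neither commuting nor ordered. Our main technical step is a dimension-free maximal inequality for it under four moments (Lemma A.3). The lower bounds use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The idea that selection between two distant, nearly tied candidates forces a square-root rate is known from aggregation; see Juditsky, Rigollet, and Tsybakov (2008).

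Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Two-Way Effects Model

There are $r$ students, $c\ge2$ teachers, and $n=r+c$ units. Each of $N$ observations links one student to one teacher, and
$$Y=B\theta+U,\qquad B=[B_1,B_2],\qquad \theta=(\alpha',\beta')',\qquad \mathbf 1_c'\beta=0. \tag{2.1}$$
The matrices $B_1$ and $B_2$ contain the student and teacher indicators. We write $y_k$ and $u_k$ for the entries of $Y$ and $U$, and treat $B$ and $\theta$ as fixed. The panel may be unbalanced. Covariates are added in Section 4.4.

The observations are the edges of a bipartite multigraph, which is assumed connected throughout. Define
$$L=B'B,\qquad D=\operatorname{diag}(L)=\operatorname{diag}(D_1,D_2),\qquad \mathcal A=D^{-1/2}(L-D)D^{-1/2}.$$
The normalized adjacency matrix satisfies $\|\mathcal A\|\le1$. The projected teacher graph has Laplacian $L_{2,\perp}=B_{2,\perp}'B_{2,\perp}$, where $B_{2,\perp}=(I-B_1D_1^{-1}B_1')B_2$. The $\ell$-th smallest eigenvalue of a matrix is $\rho_\ell(\cdot)$.

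The null space of $L$ is spanned by $e=(\mathbf 1_r',-\mathbf 1_c')'$. For $x=(x_1',x_2')'\in\mathbb R^{r+c}$, let $\bar x_2$ be the average entry of $x_2$. The map $\mathcal Rx=x+\bar x_2e$ imposes the normalization in (2.1). With $L^\dagger$ the Moore–Penrose inverse, we have $B\mathcal R=B$ and $\mathcal RL^\dagger L=\mathcal R$. The LS estimator is $\hat\theta^{\rm ls}=\mathcal RL^\dagger B'Y$.

An estimator $\tilde\theta$ incurs the compound loss $\|\tilde\theta-\theta\|_W^2$, where $\|x\|_W^2=x'Wx$. All results hold for both weighting matrices in the main theorem of CHS:
$$W_{a+b}=n^{-1}I_n\qquad\text{and}\qquad W_b=c^{-1}\operatorname{diag}(0_{r\times r},I_c).$$

## 3 Empirical Bayes Estimation and the Risk Estimate

### 3.1 The Shrinkage Class

Fix $\bar\mu\in[0,\infty)$ and $\bar\phi\in(0,1)$. The hyperparameter $\lambda=(\mu,\lambda_a,\lambda_b,\phi)$ ranges over
$$\mathcal J=[-\bar\mu,\bar\mu]\times(0,\infty)^2\times[-\bar\phi,\bar\phi].$$
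Set $v=(\mu\mathbf 1_r',\mathbf 0_c')'$, $\Lambda=\operatorname{diag}(\lambda_aI_r,\lambda_bI_c)$, and $\Lambda^*=\Lambda^{1/2}(I-\phi\mathcal A)\Lambda^{1/2}$. The CHS posterior mean and its loss are
$$\hat\theta(\lambda)=\mathcal RG_\lambda(B'Y+\Lambda^*v),\qquad G_\lambda=(L+\Lambda^*)^{-1},\qquad l(\lambda)=\|\hat\theta(\lambda)-\theta\|_W^2.$$
Define
$$H_\lambda=W^{1/2}\mathcal RG_\lambda B',\qquad H_0=W^{1/2}\mathcal RL^\dagger B',\qquad b_\lambda=W^{1/2}\mathcal R(G_\lambda L-I)(\theta-v).$$
Then
$$W^{1/2}(\hat\theta(\lambda)-\theta)=b_\lambda+H_\lambda U,\qquad W^{1/2}(\hat\theta^{\rm ls}-\theta)=H_0U. \tag{3.1}$$

### 3.2 Hyperparameter Choice

Let $Q_\lambda=H_0'H_\lambda$. Given estimates $\hat\sigma_k^2$ of the error variances, the criterion is
$$\mathrm{URE}(\lambda)=\|\hat\theta(\lambda)-\hat\theta^{\rm ls}\|_W^2+\sum_{k=1}^N\hat\sigma_k^2\,(2Q_\lambda-H_0'H_0)_{kk}. \tag{3.2}$$
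If $\hat\sigma_k^2=\sigma^2$, the sum equals $\sigma^2(\|H_\lambda\|_F^2-\|H_0-H_\lambda\|_F^2)$, and (3.2) is the criterion of CHS.

Since $\mathcal J$ is not compact, we let $\lambda^{\rm ure}$ be any measurable choice with $\mathrm{URE}(\lambda^{\rm ure})\le\inf_{\mathcal J}\mathrm{URE}+1/n$, and write $\hat\theta^{\rm ure}=\hat\theta(\lambda^{\rm ure})$. The regret of an arbitrary estimator is measured against the best realized loss in the class:
$$\operatorname{Reg}(\tilde\theta)=\|\tilde\theta-\theta\|_W^2-\inf_{\lambda\in\mathcal J}l(\lambda).$$

## 4 Asymptotic Optimality

Section 4.1 gives the assumptions and two lemmas on the URE objective function. Section 4.2 states the regret bound, Section 4.3 shows that it is sharp, and Section 4.4 allows for covariates.

### 4.1 Localization of the URE Objective Function

Fix $M<\infty$, $\epsilon>0$, and $p\in[2,4]$. The letter $C$ denotes positive constants that depend only on $(M,\epsilon,p,\bar\mu,\bar\phi)$ and may change between occurrences. For a random variable $Z$, write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

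**Assumption 4.1 (Regression Model).** (i) $\theta'\theta\le Mn$. (ii) The $u_k$ are independent, with mean zero, variance $\sigma_k^2\ge\epsilon$, and $\mathbb E|u_k|^{2p}\le M$.

**Assumption 4.2 (Degree of Graph).** $L_{ii}\le M$ for all $i$.

With $p=2$, both are implied by the model and Assumptions 4.1 and 4.2 of CHS. Let $P=BL^\dagger B'$, and let $\hat u_k$ be the entries of the LS residual $(I-P)Y$.

**Assumption 4.3 (Error Variances).** One of the following holds.

(a) *Known variances:* $\hat\sigma_k^2=\sigma_k^2$.

(b) *Unknown common variance:* the $\sigma_k^2$ are equal, $N-n+1\ge\epsilon n$, and $\hat\sigma_k^2=\sum_j\hat u_j^2/(N-n+1)$.

(c) *Unknown heteroskedasticity:* $P_{kk}\le1-\epsilon$ and $|(B\theta)_k|\le M$ for all $k$, and $\hat\sigma_k^2=y_k\hat u_k/(1-P_{kk})$.

The main theorem of CHS falls under (a). The estimator and the two side conditions in (c) are those of Kline, Saggio, and Sølvsten (2020).

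Substituting (3.1) into (3.2) gives
$$\mathrm{URE}(\lambda)=l(\lambda)-2\mathcal D(\lambda)+\mathcal D_0,\qquad 
\mathcal D(\lambda)=b_\lambda'H_0U+U'Q_\lambda U-\sum_k\hat\sigma_k^2(Q_\lambda)_{kk}, \tag{4.1}$$
where $\mathcal D_0=\|H_0U\|^2-\sum_k\hat\sigma_k^2(H_0'H_0)_{kk}$ is free of $\lambda$.

CHS show that $\mathrm{URE}-l$ vanishes uniformly on $\mathcal J$. At the LS boundary, with $W_{a+b}$ and known Gaussian errors, this difference has variance of order $\sum_{\ell\ge2}(n\rho_\ell(L))^{-2}$. The condition $m\to\infty$ controls only the largest term of the sum. We therefore sort the estimators by a proxy for their variance:
$$V(s)=\frac1n\sum_{\ell=1}^n\frac{\rho_\ell(L)}{(\rho_\ell(L)+s)^2},\qquad \mathcal J(\tau)=\{\lambda\in\mathcal J:V(\lambda_a+\lambda_b)\le\tau\}.$$

**Lemma 4.1 (Localized Deviation).** *Under Assumptions 4.1–4.3, for all $\tau\ge1$,*
$$\Big\|\sup_{\lambda\in\mathcal J(\tau)}|\mathcal D(\lambda)|\Big\|_p\le C(\tau/m)^{1/2}.$$

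**Lemma 4.2 (Loss of High-Variance Estimators).** *Under Assumptions 4.1 and 4.2, there are $\epsilon_0>0$ and $\tau_*\ge1$, depending on the same quantities as $C$, such that for all $\tau\ge\tau_*$,*
$$\mathbb P\big(l(\lambda)<\epsilon_0\tau\text{ for some }\lambda\in\mathcal J\setminus\mathcal J(\tau)\big)\le C(m\tau)^{-p/2}.$$

At variance level $\tau$, the error in the URE is at most of order $(\tau/m)^{1/2}$, while the loss is at least of order $\tau$. For large $m$, the URE can thus be inaccurate only at hyperparameters that it rejects anyway.

### 4.2 Regret of URE Hyperparameter Determination

**Definition 1 (Asymptotic Optimality).** An estimator $\tilde\theta$ is asymptotically optimal on a sequence of graphs with $n\to\infty$ if $\mathbb P(\operatorname{Reg}(\tilde\theta)\ge x)\to0$ for every $x>0$ and every parameter sequence with $\theta'\theta=O(n)$.

This is the property that CHS establish under their connectivity assumptions. The next theorem holds on every connected graph with bounded degrees.

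**Theorem 4.1 (Regret Bound).** *Under Assumptions 4.1–4.3, for all $x>0$,*
$$\mathbb P\big(\operatorname{Reg}(\hat\theta^{\rm ure})>x\big)\le C\left(\frac{1+x}{m\,x^2}\right)^{p/2}. \tag{4.2}$$
*In particular, $\operatorname{Reg}(\hat\theta^{\rm ure})=O_p(m^{-1/2})$ whenever $m\to\infty$. If $p>2$, then also*
$$\mathbb E\operatorname{Reg}(\hat\theta^{\rm ure})\le C(m^{-1/2}+m^{-1}).$$

By Lemma A.1(a), $\rho_2(L)$ and $\rho_2(L_{2,\perp})$ are of the same order. For either weighting matrix, the hypotheses of CHS therefore imply $m/\sqrt n\to\infty$. Theorem 4.1 with $p=2$ replaces all of their connectivity conditions (their Assumptions 4.3–4.7) by $m\to\infty$.

### 4.3 Sharpness of the Threshold and the Rate

In this subsection $U\sim\mathcal N(0,\sigma^2I)$, where $\sigma^2>0$ is fixed and known, and $\hat\sigma_k^2=\sigma^2$. Constants may depend on $\sigma^2$.

**Theorem 4.2 (Mobility Threshold).** *For any sequence of connected graphs with $n\to\infty$ that satisfies Assumption 4.2, the following are equivalent:*

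*(a) $n\rho_2(L)\to\infty$;*

*(b) $c\rho_2(L_{2,\perp})\to\infty$;*

*(c) $\hat\theta^{\rm ure}$ is asymptotically optimal;*

*(d) some estimator, not necessarily in the shrinkage class, is asymptotically optimal.*

The reason for necessity is simple. When $m$ is bounded, some large pattern in outcomes can be attributed entirely to students or entirely to teachers, and the data cannot reliably tell which. The oracle knows which, and it can use the corresponding one-way estimator. That estimator has bounded variance however weakly the graph is connected.

**Theorem 4.3 (Rate Optimality).** *Suppose Assumption 4.2 holds, all students have the same degree, all teachers have the same degree, and $\operatorname{tr}(L^\dagger)\le Mn$. There is a constant $C$ with the following property. If $C\le m\le n/C$, then for every $\mathcal J$-valued rule $\hat\lambda(Y)$ there is a $\theta$ with $\theta'\theta\le Cn$ such that*
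$$\mathbb P\big(\operatorname{Reg}(\hat\theta(\hat\lambda))\ge m^{-1/2}\big)\ge1/C.$$

Such graphs exist at every order of connectivity, as the next example shows.

**Example (Two Districts).** For every $q$ there is a 3-regular bipartite multigraph with $q$ vertices on each side whose non-trivial adjacency eigenvalues are at most $2\sqrt2$ in absolute value (Marcus, Spielman, and Srivastava, 2018). Its Laplacian has $\rho_2\ge\epsilon_*:=3-2\sqrt2$. Let two copies describe three periods in two districts. In a fourth period, student $i$ is taught by teacher $i$ of the same district, except that for $i\le J$ the two teachers numbered $i$ swap districts. Here $1\le J\le q$, $n=4q$, and all degrees equal four.

Write $L=L_0+L_1$, where $L_1$ comes from the fourth period, so that $\|L_1\|\le2$. The null space of $L_0$ is spanned by $e$ and the unit vector $w$ that equals $e/\sqrt n$ in one district and $-e/\sqrt n$ in the other. We have $w'Lw=8J/n$. For a unit vector $x=aw+x_\perp$ with $x_\perp\perp e,w$,
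$$x'Lx\ge\epsilon_*\|x_\perp\|^2+\frac{\epsilon_*}4x'L_1x\ge\epsilon_*\|x_\perp\|^2+\frac{\epsilon_*}4\Big(\frac{4J}na^2-2\|x_\perp\|^2\Big)\ge\frac{\epsilon_*J}n.$$
Hence $\epsilon_*J\le m\le8J$. Moreover $\rho_3(L)\ge\epsilon_*$, so $\operatorname{tr}(L^\dagger)\le2n/\epsilon_*$.

The theorem of CHS applies when $J/\sqrt n\to\infty$. By Theorem 4.2, optimality holds exactly when $J\to\infty$. For $C\le J\le n/C$, the worst-case regret is of order $J^{-1/2}$. ∎

### 4.4 Estimated Regression Coefficients

Suppose the data are $Y^*=B\theta+X\gamma+U$, and all calculations use $Y^*-X\tilde\gamma=Y+\Delta$, where $\Delta=X(\gamma-\tilde\gamma)$. CHS assume a fixed number of regressors with bounded second moments and $\tilde\gamma-\gamma=O_p(r^{-1/2})$. These conditions give $\|\Delta\|=O_p(1)$.

**Corollary 4.1.** *Suppose Assumptions 4.1–4.3 hold and $m\to\infty$. Let $\Delta$ be any random vector, possibly dependent on $U$, with $\|\Delta\|=O_p(1)$. The loss of the URE estimator computed from $Y+\Delta$ exceeds the oracle loss by at most $O_p(m^{-1/2})$, whether the oracle uses $Y$ or $Y+\Delta$.*

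## 5 Conclusion

On bounded-degree graphs, the single number $n\rho_2(L)$ decides whether the oracle loss of the CHS class can be attained. If it diverges, URE tuning succeeds, also with leave-out variances and estimated coefficients. If it does not, every estimator fails for some parameter sequence.

Two questions remain open. Our constants depend on the largest degree, so the results do not cover heavy-tailed firm sizes. And Theorem 4.3 concerns rules that select one hyperparameter, so it does not exclude a faster rate for averages over the class. By Theorem 4.2, averaging cannot move the threshold.

## Appendix A: Proofs of Main Results

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Numbered constants keep their value within a proof.

### A.1 Preliminary Bounds

Assumption 4.2 gives $I\preceq B_i'B_i\preceq MI$ for $i=1,2$, and $r\le N\le Mc$. Hence $\|L\|\le2M$, $m\le2Mn$, $\|W\|\le C/n$, and $\|\mathcal R\|\le C$. For every $x\in\mathbb R^n$,
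$$\|x_1\|\le\|Bx\|+\sqrt M\|x_2\|,\qquad \|x_2\|\le\|Bx\|+\sqrt M\|x_1\|,\qquad \|x_2\|^2\le n\|x\|_W^2. \tag{A.1}$$

We separate the prior precision into a scale and a shape. Write $s=\lambda_a+\lambda_b$ and $(\sqrt{\lambda_a},\sqrt{\lambda_b})=\sqrt s(\cos\psi,\sin\psi)$. Let $\omega=(\psi,\phi)$ range over $\Omega=[0,\pi/2]\times[-\bar\phi,\bar\phi]$. Then $\Lambda^*=sK_\omega$, where
$$K_\omega=\Xi(I-\phi\mathcal A)\Xi,\qquad \Xi=\operatorname{diag}(\cos\psi\,I_r,\sin\psi\,I_c).$$
We have $(1-\bar\phi)\Xi^2\preceq K_\omega\preceq2I$. The first two derivatives of $K_\omega$ in $\omega$ have norm at most $C$.

**Lemma A.1 (Matrix Bounds).** *Let Assumption 4.2 hold, and let $s>0$ and $\omega\in\Omega$.*

*(a) $\rho_2(L)\le\rho_2(L_{2,\perp})\le C\rho_2(L)$.*

*(b) $C^{-1}I\preceq L+K_\omega\preceq CI$, and $G=(L+sK_\omega)^{-1}$ satisfies $\|G\|\le C/\min(s,1)$.*

*(c) $\|G(L+s_0I)\|\le C$ for $0\le s_0\le\min(s,1)$.*

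*(d) $\|BGB'\|\le1$ and $\|H_\lambda\|\le\|H_0\|\le Cm^{-1/2}$.*

*(e) Under Assumption 4.1(i), $\|b_\lambda\|\le C$ and $\inf_{\mathcal J}l\le\|\theta\|_W^2\le C$.*

*Proof.* (a) We have $x_2'L_{2,\perp}x_2=\min_{x_1}\|Bx\|^2$, with minimizer $x_1=-D_1^{-1}B_1'B_2x_2$. Lift the span of the first two eigenvectors of $L_{2,\perp}$ by this linear map. The Courant–Fischer theorem then gives the first inequality.

The second inequality is immediate if $\rho_2(L)>1/4$, because $L_{2,\perp}\preceq MI$. Otherwise let $x=\mathcal Rw$, where $w\perp e$ is a unit eigenvector for $\rho_2(L)$. Then $\|x\|\ge1$ and $\|Bx\|^2=\rho_2(L)\le1/4$, so (A.1) gives $\|x_2\|\ge1/C$. Since $x_2\perp\mathbf 1_c$ and $L_{2,\perp}\mathbf 1_c=0$, we obtain $\rho_2(L_{2,\perp})\|x_2\|^2\le\|Bx\|^2$.

(b) One of $\cos^2\psi$ and $\sin^2\psi$ is at least $1/2$. So one of $\|x_1\|^2$ and $\|x_2\|^2$ is at most $Cx'K_\omega x$. By (A.1), $\|x\|^2\le Cx'(L+K_\omega)x$. Finally, $L+sK_\omega\succeq\min(s,1)(L+K_\omega)$.

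(c) For $s\ge1$, apply (b) directly. For $s\le1$, apply (b) to $G(L+s_0I)=I+G(s_0I-sK_\omega)$.

(d) We have $\|BGB'\|=\|G^{1/2}LG^{1/2}\|\le1$ and $H_\lambda=H_0BG_\lambda B'$. Also $\|L^\dagger B'\|^2=1/\rho_2(L)$.

(e) The first bound follows from (c) with $s_0=0$. For the second, $\hat\theta(\lambda)\to0$ when $\mu=\phi=0$ and $\lambda_a=\lambda_b\to\infty$. ∎

**Lemma A.2 (Moment Bounds).** *Under Assumption 4.1(ii), for every fixed vector $a$ and matrix $A$,*
$$\|a'U\|_4\le C\|a\|,\qquad\Big\|\sum_{j\ne k}A_{jk}u_ju_k\Big\|_4\le C\|A\|_F,\qquad\|U'AU-\mathbb E\,U'AU\|_p\le C\|A\|_F.$$

*Proof.* For martingale differences $d_k$ and $q\in[2,4]$, Burkholder's (1973) inequality states that $\|\sum d_k\|_q\le C\|(\sum d_k^2)^{1/2}\|_q$. By Minkowski's inequality, $\|\sum d_k\|_q^2\le C\sum\|d_k\|_q^2$.

The first claim uses $d_k=a_ku_k$. The second uses $d_k=u_k\sum_{j<k}(A_{jk}+A_{kj})u_j$, independence, and the first claim. The third combines the second with the choice $d_k=A_{kk}(u_k^2-\sigma_k^2)$ and $q=p$. ∎

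### A.2 Proof of the Regret Bound

*Proof of Theorem 4.1.* Since $m\le2Mn$, (4.2) is trivial for $x<2/n$. Let $x\ge2/n$. By Lemma A.1(e), $\inf_{\mathcal J}l\le C_0$. Enlarge $\tau_*$ so that $\epsilon_0\tau_*>2(C_0+2)$.

Put $\tau_j=2^j(1+x)\tau_*$ for $j\ge0$, and $\mathcal D^*(\tau)=\sup_{\mathcal J(\tau)}|\mathcal D|$. Consider the event on which, for all $j\ge0$,
$$\mathcal D^*(\tau_0)\le x/8,\qquad\mathcal D^*(\tau_{j+1})\le\epsilon_0\tau_j/8,\qquad l\ge\epsilon_0\tau_j\ \text{ on }\mathcal J\setminus\mathcal J(\tau_j).$$
By Lemmas 4.1 and 4.2 and Markov's inequality, its complement has probability at most
$$C\Big(\frac{\tau_0}{mx^2}\Big)^{p/2}+C\sum_{j\ge0}(m\tau_j)^{-p/2}\le C\Big(\frac{1+x}{mx^2}\Big)^{p/2}.$$

On this event, every $\lambda^\circ$ with $l(\lambda^\circ)\le C_0+1$ lies in $\mathcal J(\tau_0)$. By (4.1),
$$l(\lambda^{\rm ure})\le l(\lambda^\circ)+2\mathcal D(\lambda^{\rm ure})-2\mathcal D(\lambda^\circ)+1/n. \tag{A.2}$$
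If $\lambda^{\rm ure}\in\mathcal J(\tau_{j+1})\setminus\mathcal J(\tau_j)$ for some $j$, then (A.2) gives $\epsilon_0\tau_j\le C_0+2+\epsilon_0\tau_j/2$, which is impossible. The sets $\mathcal J(\tau_j)$ exhaust $\mathcal J$, so $\lambda^{\rm ure}\in\mathcal J(\tau_0)$. Taking the infimum over $\lambda^\circ$ in (A.2) bounds the regret by $x/2+1/n\le x$. This proves (4.2).

For $p>2$, the expectation bound follows by integrating (4.2) over $x\ge m^{-1/2}+m^{-1}$. ∎

Lemma 4.1 rests on the following inequality.

**Lemma A.3 (Maximal Inequality).** *Let Assumption 4.2 hold. Let $\Psi$ be a random seminorm on $\mathbb R^{n\times q}$ with $\|\Psi(A)\|_4\le\|A\|_F$ for every fixed $A$. For every fixed $Z\in\mathbb R^{n\times q}$ and $s_0\in(0,1]$,*
$$\Big\|\sup_{\lambda\in\mathcal J:\ \lambda_a+\lambda_b\ge s_0}\Psi(G_\lambda Z)\Big\|_4\le C\|(L+s_0I)^{-1}Z\|_F.$$
*The constant does not depend on $q$ or $s_0$.*

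*Proof.* Write $a=\|(L+s_0I)^{-1}Z\|_F$ and assume $a>0$.

**Step 1. Chaining.** Let $\mathcal K$ be a set of matrices of Frobenius norm at most $\eta$. Suppose that for each $\delta\in(0,\eta]$ it contains a $\delta$-net with at most $(\kappa/\delta)^d$ points, where $d\le3$. Then
$$\Big\|\sup_{\mathcal K}\Psi\Big\|_4\le C\eta(\kappa/\eta)^{d/4}. \tag{A.3}$$

To see this, take nets at the radii $2^{-i}\eta$, $i\ge0$. Link each point of net $i$ to a nearest point of net $i-1$, and link net $0$ to the origin. A seminorm on a finite-dimensional space is Lipschitz, so $\sup_{\mathcal K}\Psi$ is at most the sum over $i$ of the largest value of $\Psi$ on a link of level $i$. The $L_4$ norm of a maximum of $k$ variables is at most $k^{1/4}$ times their largest $L_4$ norm. The left side of (A.3) is therefore at most $\sum_i(2^i\kappa/\eta)^{d/4}2^{1-i}\eta$, which proves (A.3).

**Step 2. The region $s\ge1$.** Write $\lambda_a=\tan^2\psi_a$ and $\lambda_b=\tan^2\psi_b$, with angles in $(0,\pi/2)$. The diagonal matrices $\Gamma_1=(I+\Lambda)^{-1/2}$ and $\Gamma_2=\Lambda^{1/2}\Gamma_1$ contain the cosines and the sines of these angles. We have
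$$G_\lambda=\Gamma_1\Sigma^{-1}\Gamma_1,\qquad\Sigma=\Gamma_1L\Gamma_1+\Gamma_2(I-\phi\mathcal A)\Gamma_2.$$
In this region $L+\Lambda^*$ dominates both $C^{-1}I$ and $(1-\bar\phi)\Lambda$. Hence $L+\Lambda^*\succeq C^{-1}(I+\Lambda)$, that is, $\Sigma\succeq C^{-1}I$.

The identity $\Sigma^{-1}-\tilde\Sigma^{-1}=\Sigma^{-1}(\tilde\Sigma-\Sigma)\tilde\Sigma^{-1}$ now shows that $G_\lambda$ is $C$-Lipschitz in $(\psi_a,\psi_b,\phi)$ on this region. Since $\|Z\|_F\le Ca$, (A.3) applies with $d=3$ and with $\eta$ and $\kappa$ constant multiples of $a$. The region contributes at most $Ca$.

**Step 3. Regularity for $s_0\le s\le1$.** Let $f(s,\omega)=GZ$ with $G=(L+sK_\omega)^{-1}$. By Lemma A.1(c), $\|f\|_F\le Ca$. Derivatives in $\omega$ obey $\partial G=-(sG)(\partial K_\omega)G$, and $\|sG\|\le C$. Each first or second derivative of $f$ in $\omega$ is thus a matrix of norm at most $C$ times $f$. Hence
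$$\|\partial_\psi^2f\|_F+\|\partial_\phi^2f\|_F\le Ca. \tag{A.4}$$

Now fix $\omega$ and put $F=L+K_\omega$. Diagonalize $F^{-1/2}LF^{-1/2}=\sum_i\vartheta_iw_iw_i'$, with orthonormal $w_i$ and $\vartheta_i\in[0,1]$. Then
$$F^{1/2}f(s,\omega)=\sum_i\frac{w_iw_i'F^{-1/2}Z}{\vartheta_i+s(1-\vartheta_i)}.$$
The summands are orthogonal, and their scalar coefficients are positive and nonincreasing in $s$. So $h_\omega(s)=\|F^{1/2}f(s,\omega)\|_F^2$ is nonincreasing, with values in $[0,Ca^2]$. Since $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$, Lemma A.1(b) gives
$$\|f(s,\omega)-f(s',\omega)\|_F^2\le C|h_\omega(s)-h_\omega(s')|. \tag{A.5}$$

**Step 4. Interpolation across shapes.** The basis in Step 3 changes with $\omega$. We handle this with a Faber–Schauder expansion. Divide each side of $\Omega$ into $2^j$ equal parts, and let $f_j(s,\cdot)$ be the piecewise bilinear interpolant of $f(s,\cdot)$ on this grid. Set $f_{-1}=0$. Applying the error bound for linear interpolation in each coordinate, (A.4) gives $\|f-f_j\|_F\le C4^{-j}a$.

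The difference $f_j-f_{j-1}$ is bilinear on each cell of grid $j$. Its values are therefore convex combinations of its values $g_{j\nu}(s)=f(s,\nu)-f_{j-1}(s,\nu)$ at the nodes $\nu$ of that grid. Consequently,
$$\sup_{s,\omega}\Psi(f(s,\omega))\le\sum_{j\ge0}\max_\nu\sup_s\Psi(g_{j\nu}(s)). \tag{A.6}$$

Each curve $g_{j\nu}$ has norm at most $C4^{-j}a$. It is also a combination of at most five curves $f(\cdot,\nu')$, with coefficients in $[-1,1]$ that do not depend on $s$. Let $h$ be the sum of the corresponding functions $h_{\nu'}$. These are all nonincreasing, so (A.5) gives
$$\|g_{j\nu}(s)-g_{j\nu}(s')\|_F^2\le C|h(s)-h(s')|.$$
Partitioning the range of $h$ into intervals of length $\delta^2/C$ yields a $\delta$-net of the curve with at most $(Ca/\delta)^2$ points. By (A.3) with $d=2$ and $\eta=C4^{-j}a$,
$$\Big\|\sup_s\Psi(g_{j\nu}(s))\Big\|_4\le C2^{-j}a.$$
Grid $j$ has at most $4^{j+1}$ nodes. The $L_4$ norm of (A.6) is therefore at most $Ca\sum_j4^{(j+1)/4}2^{-j}\le Ca$. ∎

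*Proof of Lemma 4.1.* The function $V(s)=n^{-1}\|(L+sI)^{-1}B'\|_F^2$ is continuous and strictly decreasing, and $V(1)\le1/4$. By monotone convergence, it suffices to bound the supremum over $\{s\ge s_0\}$ for each $s_0\in(0,1]$ with $V(s_0)\le\tau$. All suprema below are over this set.

Put $F_0=H_0'W^{1/2}\mathcal R$. Then $\|F_0\|\le C(nm)^{-1/2}$ and $Q_\lambda=F_0G_\lambda B'$. For any random seminorm $\Phi$ on $\mathbb R^{N\times N}$, Lemma A.3 with $Z=B'$ gives
$$\|\Phi(Q)\|_4\le C\|Q\|_F\ \text{ for all }Q\quad\Longrightarrow\quad\big\|\sup\Phi(Q_\lambda)\big\|_4\le C(\tau/m)^{1/2}. \tag{A.7}$$
In particular, $\sup\|Q_\lambda\|_F\le C(\tau/m)^{1/2}$.

With $q_k=(Q_\lambda)_{kk}$, write $\mathcal D=\mathcal D_1+\mathcal D_2+\mathcal D_3$, where
$$\mathcal D_1=U'F_0(G_\lambda L-I)(\theta-v),\qquad\mathcal D_2=\sum_{j\ne k}(Q_\lambda)_{jk}u_ju_k,\qquad\mathcal D_3=\sum_kq_k(u_k^2-\hat\sigma_k^2).$$

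*The term $\mathcal D_1$.* By linearity and $|\mu|\le\bar\mu$, it suffices to replace $\theta-v$ by $x=\theta$ or $x=(\mathbf 1_r',\mathbf 0_c')'$. In both cases $\|x\|\le C\sqrt n$. By Lemma A.2, the seminorm $w\mapsto|U'F_0w|$ has $L_4$ norm at most $C(nm)^{-1/2}\|w\|$. Apply this bound to $w=x$, and apply Lemma A.3 with $Z=Lx$, noting that $\|(L+s_0I)^{-1}Lx\|\le\|x\|$. This gives $\|\sup|\mathcal D_1|\|_4\le Cm^{-1/2}$.

*The term $\mathcal D_2$.* This is covered by Lemma A.2 and (A.7).

*The term $\mathcal D_3$ under Assumption 4.3(a).* Let $\zeta_k=u_k^2-\sigma_k^2$, and let $\xi_k$ be independent random signs, independent of $U$. The symmetrization inequality (Ledoux and Talagrand, 1991, Lemma 6.3) gives
$$\Big\|\sup\Big|\sum_kq_k\zeta_k\Big|\Big\|_p\le2\Big\|\sup\Big|\sum_k\xi_kq_k\zeta_k\Big|\Big\|_p.$$
Condition on $U$. Apply Lemma A.3 to the seminorm $A\mapsto|\sum_k\xi_k(F_0A)_{kk}|$, whose $L_4$ norm is at most $C(nm)^{-1/2}\|A\|_F$, and to $Z=B'\operatorname{diag}(\zeta)$. The conditional $L_4$ norm of the symmetrized supremum, and hence its conditional $L_p$ norm, is at most
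$$Cm^{-1/2}\Big(\sum_kw_k\zeta_k^2\Big)^{1/2},\qquad w_k=n^{-1}[B(L+s_0I)^{-2}B']_{kk}.$$
Since $\sum_kw_k=V(s_0)\le\tau$, Minkowski's inequality gives $\|\sum_kw_k\zeta_k^2\|_{p/2}\le C\tau$, as required.

*Under Assumption 4.3(b).* There is the additional term $(\sigma_1^2-\hat\sigma_1^2)\operatorname{tr}Q_\lambda$. The projection $I-P$ has rank $N-n+1$, so Lemma A.2 gives $\|\hat\sigma_1^2-\sigma_1^2\|_p\le Cn^{-1/2}$. The claim follows from $|\operatorname{tr}Q_\lambda|\le\sqrt N\|Q_\lambda\|_F$.

*Under Assumption 4.3(c).* Since $\hat u_k=(1-P_{kk})u_k-\sum_{j\ne k}P_{kj}u_j$, the squared errors cancel:
$$\mathcal D_3=-\sum_k\frac{q_k(B\theta)_k}{1-P_{kk}}[(I-P)U]_k+\sum_k\sum_{j\ne k}\frac{q_kP_{kj}}{1-P_{kk}}u_ku_j.$$
This expression is linear in $Q_\lambda$. We have $\|I-P\|\le1$ and $\sum_jP_{kj}^2=P_{kk}\le1$. By Lemma A.2, its $L_4$ norm for fixed $(q_k)$ is at most $C(\sum_kq_k^2)^{1/2}$. So (A.7) applies. ∎

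*Proof of Lemma 4.2.* If $\mathcal J(\tau)=\mathcal J$, there is nothing to prove. Otherwise $V(s_0)=\tau$ for some $s_0\in(0,1)$, and every $\lambda\notin\mathcal J(\tau)$ has $s<s_0$. For such a $\lambda$, put $g=G_\lambda B'U$. Then
$$
\begin{aligned}
\|(L+s_0I)^{-1}B'U\|&\le\|(L+sI)^{-1}(L+sK_\omega)g\|\le3\|g\|\\
&\le_{(1)}C\|\mathcal Rg\|\le_{(2)}C\big(\|U\|+\sqrt n\,\|H_\lambda U\|\big).
\end{aligned}
$$
For $\le_{(1)}$, note that $se'K_\omega g=e'(L+sK_\omega)g=e'B'U=0$. Hence $e'K_\omega\mathcal Rg=\bar g_2\,e'K_\omega e$. Lemma A.1(b) gives $e'K_\omega e\ge n/C$, so $\|\bar g_2e\|\le C\|\mathcal Rg\|$. For $\le_{(2)}$, apply (A.1) to $\mathcal Rg$ and use $\|Bg\|\le\|U\|$ from Lemma A.1(d).

By (3.1) and Lemma A.1(e), $\|H_\lambda U\|\le l(\lambda)^{1/2}+C$. With $A=n^{-1}B(L+s_0I)^{-2}B'$, it follows that
$$U'AU\le C_1\big(l(\lambda)+1+\|U\|^2/n\big)\qquad\text{for all }\lambda\notin\mathcal J(\tau).$$

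The matrix $A$ is positive semi-definite, with $\operatorname{tr}A=\tau$ and $\|A\|\le1/m$. Hence $\mathbb E\,U'AU\ge\epsilon\tau$ and $\|A\|_F^2\le\tau/m$. Lemma A.2 gives
$$\mathbb P(U'AU<\epsilon\tau/2)\le C(m\tau)^{-p/2}.$$
Also $\mathbb E\|U\|^2/n\le C$. If $\tau_*$ is large enough, the same lemma gives
$$\mathbb P\big(C_1(1+\|U\|^2/n)>\epsilon\tau/4\big)\le C(n\tau^2)^{-p/2}\le C(m\tau)^{-p/2}.$$
Outside these two events, $l(\lambda)\ge\epsilon\tau/(4C_1)$ for all $\lambda\notin\mathcal J(\tau)$. ∎

### A.3 Proofs of the Lower Bounds

With Gaussian errors, the Cauchy–Schwarz inequality applied to the likelihood ratio gives, for every event $E$ determined by $Y$,
$$\mathbb P_\theta(E)^2\le\mathbb P_{\tilde\theta}(E)\exp\big(\|B(\theta-\tilde\theta)\|^2/\sigma^2\big). \tag{A.8}$$

*Proof of Theorem 4.2.* Statements (a) and (b) are equivalent by Lemma A.1(a) and $c\le n\le(M+1)c$. Theorem 4.1 shows that (a) implies (c), which trivially implies (d). It remains to rule out (d) when $m$ is bounded along a subsequence.

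Let $z_2\perp\mathbf 1_c$ be an eigenvector for $\rho_2(L_{2,\perp})$ with $\|z_2\|^2=n$, and let $z_1=-D_1^{-1}B_1'B_2z_2$. Then $\|z\|^2\le Cn$, $\|z\|_W\ge1$, and $\|Bz\|^2=n\rho_2(L_{2,\perp})\le Cm$. For a constant $t>0$, define
$$\theta^a=(tz_1',\mathbf 0_c')',\qquad\theta^b=(\mathbf 0_r',-tz_2')'.$$
Both satisfy the normalization and have squared norm $O(n)$. Their difference is $tz$.

Take $\mu=\phi=0$. If $\lambda_b\to\infty$ and then $\lambda_a\to0$, we have $G_\lambda\to\operatorname{diag}(D_1^{-1},0)$. With the roles of $\lambda_a$ and $\lambda_b$ exchanged, $G_\lambda\to\operatorname{diag}(0,D_2^{-1})$. Use the first limit under $\theta^a$ and the second under $\theta^b$. The estimation errors converge, respectively, to
$$\mathcal R\begin{pmatrix}D_1^{-1}B_1'U\\0\end{pmatrix}\qquad\text{and}\qquad\mathcal R\begin{pmatrix}0\\D_2^{-1}B_2'U\end{pmatrix}.$$
Under either parameter, therefore, $\inf_{\mathcal J}l\le C\|U\|^2/n$. With probability tending to one, this is at most a constant $C_1$ that does not depend on $t$.

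Set $t=2(C_1+1)^{1/2}$. For any estimator $\tilde\theta$, the triangle inequality shows that at least one of the events
$$E_i=\{\|\tilde\theta-\theta^i\|_W^2\ge C_1+1\},\qquad i\in\{a,b\},$$
occurs. Asymptotic optimality would imply $\mathbb P_{\theta^a}(E_a)\to0$ and $\mathbb P_{\theta^b}(E_b)\to0$. Along the subsequence, $\|B(\theta^a-\theta^b)\|$ is bounded, so (A.8) also gives $\mathbb P_{\theta^a}(E_b)\to0$. This contradicts $\mathbb P_{\theta^a}(E_a\cup E_b)=1$. ∎

*Proof of Theorem 4.3.* Let $T$ and $d$ be the student and teacher degrees, and write $\rho=\rho_2(L)=m/n$. By the choice of the constant in the theorem, we may take $m$ and $n$ as large, and $\rho\le1/4$ as small, as needed.

Let $Lz=\rho z$ with $\|z\|_W=1$. Since $\|Bz\|\le\|z\|/2$, (A.1) gives $\|z\|^2\le Cn$. We consider $\theta=tz$ with $t\ge0$. Define $\chi(\lambda)=z'W\hat\theta(\lambda)$, so that
$$l(\lambda)=\|\hat\theta(\lambda)-\chi(\lambda)z\|_W^2+(\chi(\lambda)-t)^2. \tag{A.9}$$
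Split $\mathcal J$ into $\mathcal J_1=\{s\le1\}$ and $\mathcal J_2=\{s>1\}$. We find a value of $t$ at which the two parts are nearly tied but their best members have different values of $\chi$.

**Step 1. On $\mathcal J_2$, $\chi$ is small.** Let $\mathcal E$ be the space of vectors that are constant on students and constant on teachers. Because degrees are equal within each side, $\mathcal E$ is invariant under $L$ and $\Lambda^*$. The eigenvalues of $L$ on $\mathcal E$ are $0$ and $T+d$. Hence $z\perp\mathcal E$ and $Wz\perp\mathcal E$. In particular, $tz$ satisfies the normalization.

Both $G_\lambda\Lambda^*v$ and the range of $\mathcal R-I$ lie in $\mathcal E$. Therefore
$$\chi(\lambda)=t\rho\,z'WG_\lambda z+U'BG_\lambda Wz.$$
We have $\|Wz\|\le Cn^{-1/2}$. Lemma A.1(b), and Lemma A.3 with $Z=Wz$ and $s_0=1$, give
$$\mathbb E\sup_{\mathcal J_2}|\chi|\le C(t\rho+n^{-1/2}). \tag{A.10}$$

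**Step 2. On $\mathcal J_1$, the first term of (A.9) is bounded below.** Let $A_{12}=B_1'B_2=A_{21}'$. Then
$$A_{12}z_2=(\rho-T)z_1,\qquad A_{21}z_1=(\rho-d)z_2,\qquad A_{12}\mathbf 1_c=T\mathbf 1_r,\qquad A_{21}\mathbf 1_r=d\mathbf 1_c.$$
The off-diagonal block of $L+\Lambda^*$ is $\kappa A_{12}$ for a scalar $\kappa$ depending on $\lambda$. The Schur complement
$$S_\lambda=(d+\lambda_b)I-\kappa^2(T+\lambda_a)^{-1}A_{21}A_{12}$$
preserves $\operatorname{span}(z_2,\mathbf 1_c)$. On $\mathcal J_1$ it satisfies $0\prec S_\lambda\preceq(M+1)I$.

Let $\mathcal F=\operatorname{span}(z_2,\mathbf 1_c,A_{21}B_1'U)$. Eliminate $g_1$ from $(L+\Lambda^*)g=t\rho z+B'U+\Lambda^*v$, and use $B_2'U=B_{2,\perp}'U+T^{-1}A_{21}B_1'U$. This gives $S_\lambda g_2\in B_{2,\perp}'U+\mathcal F$. The teacher block of $\hat\theta(\lambda)$ is $\hat\beta=g_2-\bar g_2\mathbf 1_c$, so $S_\lambda(\hat\beta-\chi z_2)$ lies in the same affine space. Hence, on $\mathcal J_1$,
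$$\|\hat\beta-\chi z_2\|\ge\operatorname{dist}(B_{2,\perp}'U,\mathcal F)/(M+1).$$

The vector $B_{2,\perp}'U\sim\mathcal N(0,\sigma^2L_{2,\perp})$ is independent of $B_1'U$. By connectedness and $c\ge2$, each teacher is matched $k$ times with some student, where $1\le k<T$. So each diagonal entry of $L_{2,\perp}$ is at least $k(1-k/T)\ge1/2$. Given $B_1'U$, the squared distance has mean at least $\sigma^2(c/2-3M)$ and variance at most $Cn$. By Chebyshev's inequality and (A.1), there is a constant $\epsilon_1>0$ such that, with probability at least $1-C/n$,
$$l(\lambda)\ge\epsilon_1+(\chi(\lambda)-t)^2\qquad\text{for all }\lambda\in\mathcal J_1. \tag{A.11}$$

**Step 3. A near tie.** Let $\ell_i(t)=\inf_{\mathcal J_i}l^{1/2}$ when $Y=tBz+U$. By (3.1) and Lemma A.1, $\ell_i$ is $C$-Lipschitz in $t$ and $Cm^{-1/2}$-Lipschitz in $U$. A $K$-Lipschitz function of a standard normal vector has variance at most $K^2$, by the Gaussian Poincaré inequality (Boucheron, Lugosi, and Massart, 2013, Section 3.7). Thus $\operatorname{Var}\ell_i(t)\le C/m$.

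LS is a limit of estimators in $\mathcal J_1$, so $\mathbb E\ell_1(t)\le\sigma\|H_0\|_F\le C_1$ by the trace condition. The zero estimator is a limit of estimators in $\mathcal J_2$, so $\ell_2(t)\le t$. In particular $\ell_2(0)=0$. At $\bar t=C_1+1$, (A.9) and (A.10) give $\mathbb E\ell_2(\bar t)\ge C_1$. By continuity, $\mathbb E\ell_1(t_*)=\mathbb E\ell_2(t_*)$ for some $t_*\in[0,\bar t]$.

Put $\epsilon_2=\epsilon_1/(8\bar t)$. Under $\theta=t_*z$, there is a set $E$ of data vectors with probability at least $3/4$ on which (A.11) holds,
$$|\ell_1-\ell_2|\le Cm^{-1/2},\qquad\text{and}\qquad\sup_{\mathcal J_2}|\chi|\le\epsilon_2.$$
Since $\ell_2\le\bar t$, for each $Y\in E$ we can choose $\lambda_i\in\mathcal J_i$ with
$$l(\lambda_i)\le\inf_{\mathcal J}l+C_2m^{-1/2},\qquad i=1,2. \tag{A.12}$$
Combining (A.11), (A.12), and $\inf_{\mathcal J}l\le t_*^2$ gives $2t_*\chi(\lambda_1)\ge\epsilon_1-C_2m^{-1/2}\ge\epsilon_1/2$. Hence $\chi(\lambda_1)\ge2\epsilon_2$, and so $\chi(\lambda_1)-\chi(\lambda_2)\ge\epsilon_2$.

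**Step 4. Two alternatives.** Let $h=(C_2+1)m^{-1/2}/\epsilon_2$ and $\theta^\pm=(t_*\pm h)z$. Hold $Y\in E$ fixed, and let $l$ still denote the loss at $t_*z$. The loss of $\hat\theta(\lambda)$ at $\theta^\pm$ is $l(\lambda)\mp2h(\chi(\lambda)-t_*)+h^2$. By (A.12), the regrets of $\hat\theta(\hat\lambda)$ at these two parameters satisfy
$$
\begin{aligned}
\operatorname{Reg}^+&\ge2h\big(\chi(\lambda_1)-\chi(\hat\lambda)\big)-C_2m^{-1/2},\\
\operatorname{Reg}^-&\ge2h\big(\chi(\hat\lambda)-\chi(\lambda_2)\big)-C_2m^{-1/2}.
\end{aligned}
$$
Their sum is at least $2m^{-1/2}$. For one of the two signs, the event $\{\operatorname{Reg}^\pm\ge m^{-1/2}\}$ therefore has probability at least $3/8$ under $t_*z$. Since $\|hBz\|^2=h^2\rho\|z\|^2\le C$, (A.8) shows that it has probability at least $1/C$ under $\theta^\pm$. Finally, $\|\theta^\pm\|^2\le Cn$. ∎

### A.4 Proof for Estimated Regression Coefficients

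*Proof of Corollary 4.1.* Replacing $\Delta$ by zero on an event of arbitrarily small probability, we may assume that $\|\Delta\|$ is bounded by a constant, on which $C$ may now depend. We may also assume $m\ge1$. A tilde marks quantities computed from $Y+\Delta$.

Identity (4.1) is algebraic, so it holds with $U+\Delta$ in place of $U$. By Lemma A.1,
$$|\tilde{\mathcal D}-\mathcal D|\le C\big(m^{-1/2}+\|Q_\lambda U\|+\|Q_\lambda'U\|+\|Q_\lambda\|_F\big)+\Big|\sum_kq_k(\tilde\sigma_k^2-\hat\sigma_k^2)\Big|.$$
The last term is zero under Assumption 4.3(a). Under (b), it is at most $Cn^{-1/2}(1+\|U\|)\|Q_\lambda\|_F$. Under (c),
$$(1-P_{kk})(\tilde\sigma_k^2-\hat\sigma_k^2)=\Delta_k\hat u_k+(y_k+\Delta_k)[(I-P)\Delta]_k,$$
so the Cauchy–Schwarz inequality bounds it by $C[\sum_kq_k^2(\hat u_k^2+y_k^2+1)]^{1/2}$.

In each case $|\tilde{\mathcal D}-\mathcal D|\le Cm^{-1/2}+\Phi(Q_\lambda)$ for a random seminorm $\Phi$. Lemma A.2 and Minkowski's inequality give $\|\Phi(Q)\|_4\le C\|Q\|_F$. By (A.7), Lemma 4.1 holds for $\tilde{\mathcal D}$.

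Next, $|\tilde l(\lambda)^{1/2}-l(\lambda)^{1/2}|\le\|H_\lambda\Delta\|\le Cm^{-1/2}$ for all $\lambda$. So Lemma 4.2 holds for $\tilde l$, with $\epsilon_0/4$ and a larger $\tau_*$. Both oracle losses are at most $\|\theta\|_W^2\le C$, and hence they differ by at most $Cm^{-1/2}$. The proof of Theorem 4.1 now applies to $\tilde l$ and $\tilde{\mathcal D}$ and gives the result for either oracle. ∎
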